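# On the Rank of Explanations for Non-Generic Mixed Strategy Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barman, Bhaskar, Echenique and Wierman showed that generic (linearly independent) observations of mixed strategy play with chromatic number $\kappa$ can be explained by a bimatrix game of player rank at most $2\kappa$. They asked whether genericity can be removed. We show what replaces the bound $2\kappa$ when it is. For rationalizable data in which the two players have chromatic numbers at most $\kappa$ and $K$, where $5\le\kappa\le K$, the worst-case player rank lies between $(K/5)^\kappa$ and $(4K)^\kappa$. The rank is thus bounded independently of the numbers of strategies and observations, but it is superexponential in $\kappa$ and depends on both players. The lower bound survives all sufficiently small perturbations that preserve supports. It follows that, for infinitely many $n$, two chromatic numbers of $(1+o(1))\log n/\log\log n$ can force rank $\Omega(n)$ in $n\times n$ games, and that the leading constant $1$ is optimal.

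## 1 Introduction

An analyst who watches two players usually sees their strategies and not their payoffs. Revealed preference theory accepts Nash equilibrium as an account of such data if some game has the observations among its equilibria. Since equilibria are hard to compute in general [7], one would like this game to be simple. Barman, Bhaskar, Echenique and Wierman [5] proposed to measure simplicity by *player rank*, the smaller of the ranks of the two payoff matrices, because low rank can be exploited by equilibrium algorithms [10, 12].

One of their main results concerns the overlap between observations. A player's *chromatic number* is the least number of classes into which the observations can be divided so that this player's supports are disjoint within each class. If either player has chromatic number $\kappa$, then player rank $2\kappa$ suffices [5, Theorem 4]. If either player's supports have size at most $s$, then player rank $2s+1$ suffices [5, Theorem 3].

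Both results assume that the observations are *generic*, which in the proofs means that each player's observed strategies are linearly independent. This already fails when a player is seen using two pure strategies and a mixture of the two. Section 6 of [5] asks whether the assumption can be removed. We study the quantitative form of that question: *if the data can be explained at all, how much rank do its chromatic numbers allow it to demand?*

**Summary of results.** We first show that both theorems fail when genericity is replaced by rationalizability. Player rank $\Omega(n)$ may be necessary even when one player has chromatic number two and supports of size at most three (Proposition 1).

Our main result (Theorem 1) is that the chromatic numbers of the two players together do control the rank of rationalizable data. If they are at most $\kappa$ and $K$, with $5\le\kappa\le K$, the worst-case player rank is between
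$$(K/5)^\kappa\qquad\text{and}\qquad(4K)^\kappa .$$
So the parameter that enters linearly for generic data becomes an exponent. For fixed $\kappa\ge5$ the answer is $\Theta(K^\kappa)$, and for $K=\kappa$ it is $\kappa^{(1+o(1))\kappa}$.

The upper bound (Theorem 2) allows any number of observations and supports of any size. The lower bound (Theorem 3) holds for an open set of probabilities on fixed supports. Together they show that data can begin to force linear rank when a common bound on the two chromatic numbers reaches $(1+o(1))\log n/\log\log n$ (Corollary 1).

**Related work.** Echenique, Golovin and Wierman [8] brought computational constraints into revealed preference theory, and Barman et al. [4] studied the rank of $A+B$ needed to explain pure strategy data. The closest work is [5], whose lower bound is linear in the chromatic number. We know of no earlier superlinear lower bound in terms of the chromatic numbers, and of no earlier upper bound in these terms for non-generic data. Other work on inverse game theory describes or estimates the set of payoffs consistent with observed play [3, 16], rather than bounding the least rank in that set.

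Our upper bound uses the nonnegative polynomials from the proof of [5, Theorem 3]. In place of linear independence it uses a statement in the spirit of Tverberg's theorem [15]. We prove that statement with Sarkaria's tensor method [14], in the form given by Bárány and Onn [2]. Adding one minimal positive dependence at a time follows Reay's decomposition of positive bases [13]; see Ivanov [11] for a colorful version. The division of a set into a core and a petal is borrowed from sunflowers [9].

## 2 Preliminaries

**Bimatrix games.** A game is a pair $(A,B)$ of real $n\times n$ matrices, the payoffs of the row and column players. As in [5], a pair $(x,y)$ of mixed strategies is a *strict Nash equilibrium* if the largest entries of $Ay$ are exactly those in $\operatorname{Supp}(x)$, and the largest entries of $x^TB$ are exactly those in $\operatorname{Supp}(y)$. The *player rank* is $\min\{\operatorname{rank}A,\operatorname{rank}B\}$. We write $e_j$ for the $j$th unit vector.

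**Observed behavior.** A data set $\mathcal D=\{(x_k,y_k):k\in[m]\}$ is *rationalized* by a game if every observation is a strict Nash equilibrium of it. The graph $G_r$ on $[m]$ joins distinct $k,l$ when $\operatorname{Supp}(x_k)$ meets $\operatorname{Supp}(x_l)$. The graph $G_c$ is defined in the same way from the $y_k$. Their chromatic numbers are $\kappa_r$ and $\kappa_c$.

**Definition 1.** For $\kappa\le K$, let $\rho(\kappa,K)$ be the supremum of the least player rank of a rationalization, over all $n$ and all rationalizable data sets with $\kappa_c\le\kappa$ and $\kappa_r\le K$.

**Combining data sets.** Our examples are built on rectangular games and made square by adding strategies that are never played. The *direct sum* of two data sets places them on disjoint sets of rows and columns. Each of its chromatic numbers is the larger of those of the summands. Both operations preserve rationalizability: fill all new payoff entries with a sufficiently negative constant. Conversely, a rationalization of the larger data set restricts to a rationalization of each original one, so lower bounds on $\operatorname{rank}A$ and $\operatorname{rank}B$ are preserved.

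**Convexity.** We use Bárány's colorful Carathéodory theorem [1]. If each of $d+1$ finite sets in a real vector space of dimension at most $d$ has the origin in its convex hull, then one can choose a point from each set so that the origin is in the convex hull of the chosen points.

## 3 Warmup Result: Restricting One Player Is Not Enough

Genericity is unnecessary when $\kappa_r=1$. In that case rationalizability makes the $y_k$ distinct, so some vector $f$ gives distinct values $f^Ty_k$. The rank-two construction of [5, Lemma 3] works with these values in place of $1,\dots,m$. The situation changes at chromatic number two.

**Proposition 1.** *For every even $N\ge8$ there is a rationalizable data set with $O(N)$ strategies and observations, with $\kappa_r\le2$ and $|\operatorname{Supp}(x_k)|\le3$ for all $k$, whose rationalizations all have player rank at least $N/2-4$.*

We describe our examples by linear inequalities. A *system* consists of:

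- a finite set of variables;
- a finite set of nonzero linear *forms* with nonnegative coefficients, which includes each variable itself;
- a family of linearly independent sets of forms, called *patterns*, such that every form is in some pattern.

The system is *feasible* if there are thresholds $\theta_f$ and, for each pattern $T$, a point $\xi^T$ such that
$$f(\xi^T)=\theta_f\ \text{ for } f\in T,\qquad f(\xi^T)>\theta_f\ \text{ for } f\notin T. \tag{1}$$

The data set of a system has a column for each variable, a row for each pattern, and a *private* row for each form. Each form $f$ gives one observation $(x_f,y_f)$. Here $y_f$ is the normalized coefficient vector of $f$, and $x_f$ is any distribution whose support consists of the private row of $f$ and the patterns containing $f$. Two forms are therefore adjacent in $G_r$ when they share a pattern, and adjacent in $G_c$ when they share a variable.

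**Lemma 1.** *The data set of a feasible system is rationalizable. Conversely, if $(A,B)$ rationalizes the data set of a system, then (1) has a solution in which the variables have threshold zero and $\xi^T=\pi-A_T$. Here $A_T$ is row $T$ of $A$, and the vector $\pi$ does not depend on $T$.*

*Proof.* Suppose (1) holds. Given a form $f$, choose a pattern $T\ni f$. By independence there is a direction on which $f$ is $0$ and the other forms of $T$ are $1$. A short step from $\xi^T$ in this direction gives a point where $f$ equals its threshold and all other forms exceed theirs. Assign this point to the private row of $f$.

Let each row of $A$ be the negative of its point. The best responses to $y_f$ are the rows whose points minimize $f$, and these form $\operatorname{Supp}(x_f)$. In $B$, let the private row of $f$ be the indicator of $\operatorname{Supp}(y_f)$, and let the pattern rows be zero. Then $x_f^TB$ is a positive multiple of that indicator.

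For the converse, let $\pi$ be the vector of column maxima of $A$, and let $\theta_f$ be the minimum of $f(\pi-A_i)$ over all rows $i$. Strictness of the equilibria gives (1). ∎

*Proof of Proposition 1.* Take variables $w_1,\dots,w_N,z,z'$. The *mirror image* of a form, denoted by a prime, is obtained by exchanging $w_l$ with $w_{N+1-l}$ and $z$ with $z'$. Besides the variables, the forms are
$$F=w_1+\dots+w_N,\qquad H=z+w_N,\qquad G_j=w_1+\dots+w_j+4^{-j}z\quad(1\le j\le N-5),$$
and their mirror images. The patterns are $\{F,z\}$, $\{H,w_1\}$, all $\{G_j,w_{j+1}\}$, the mirror images of these, and
$$D_j=\{G_j,\,G'_{N-2-j}\}\qquad(j\text{ odd},\ 3\le j\le N-5).$$
Every form lies in one or two patterns, so row supports have size at most three. Give one color to $F$, $H'$, the $w_j$ and $G_j$ with $j$ odd, and the $G'_j$ with $j$ even. Giving a second color to the other forms shows that $\kappa_r\le2$.

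For feasibility, use threshold $0$ for the variables, $6N$ for $F$, $5$ for $H$ and $H'$, and $2^{1-j}$ for $G_j$ and $G'_j$. Use the following points and their mirror images, with all unmentioned variables very large.

- For $\{F,z\}$, set $z=0$ and every $w_l=6$.
- For $\{H,w_1\}$, set $w_1=0$, $z=9/2$ and $w_N=1/2$.
- For $\{G_j,w_{j+1}\}$, set $z=2^j$ and $w_{j+1}=0$. Take $w_1,\dots,w_j$ positive with sum $2^{-j}$, almost all of it on $w_1$. For $l\le j+1$, the value of $G_l$ is then arbitrarily close to $2^{-j}+2^{j-2l}$, which exceeds $2^{1-l}$ unless $l=j$.
- For $D_j$, set $z,w_1,\dots,w_j$ in the same way, and use the mirror assignment for the index $N-2-j$. Both $H$ and $H'$ are at least $8$.

Now take any rationalization, with the nonnegative points and the thresholds given by Lemma 1. The first three kinds of pattern give, in turn,
$$\theta_H<\theta_F,\qquad \theta_{G_1}\le\theta_H/4,\qquad \theta_{G_{j+1}}\le\theta_{G_j}.$$
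Thus every $G_j$, and likewise every $G'_j$, has threshold below $\theta_F/4$. At the point of $D_j$, the $w_l$ with $l\notin\{j+1,j+2\}$ therefore sum to less than $\theta_F/2$, so $w_{j+1}+w_{j+2}>\theta_F/2$. Evaluating these $N/2-3$ disjoint pair sums at these $N/2-3$ points gives a strictly diagonally dominant matrix. The points are linearly independent, and hence $\operatorname{rank}A\ge N/2-4$.

To constrain $B$, take a second system whose only forms are the variables $w_1,\dots,w_N$, with patterns $\{w_1,\dots,w_j\}$ for $j\le N$. It is feasible. The points for $j<N$ have a triangular zero pattern, which forces rank at least $N-2$. Its column observations are distinct pure strategies. Exchange the players in this data set and take the direct sum with the first. ∎

## 4 Main Results: Rationalizations without Genericity

In Proposition 1 the column chromatic number grows with $N$. Our main theorem describes what happens when both chromatic numbers are bounded.

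**Theorem 1.** *For all integers $5\le\kappa\le K$,*
$$(K/5)^\kappa\le\rho(\kappa,K)\le(4K)^\kappa .$$

We prove the lower bound in Section 5. The upper bound follows from a statement that only counts how often each pure strategy is used.

**Theorem 2.** *Let $r,c\ge1$ and let $\mathcal D$ be rationalizable. Suppose each row belongs to $\operatorname{Supp}(x_k)$ for at most $r$ indices $k$, and each column belongs to $\operatorname{Supp}(y_k)$ for at most $c$ indices $k$. Then $\mathcal D$ has a rationalization with*
$$\operatorname{rank}A\le(4r+3)(3r+3)^{c-1}.$$

We first build a low-rank matrix under which the observed rows are best responses and each row has few unwanted ties. We then use an arbitrary rationalization to break those ties.

### 4.1 Explanations with Few Ties

Let $T_i=\{k:i\in\operatorname{Supp}(x_k)\}$. A *weak explanation* is a matrix $W$ and a vector $\pi\in\mathbb R^m$ whose *slacks*
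$$\sigma_i(k)=\pi_k-(Wy_k)_i$$
are nonnegative and vanish whenever $k\in T_i$. Its rank is that of $W$. A sum of weak explanations is a weak explanation, and the slacks add.

**Lemma 2.** *Suppose $\mathcal D$ is rationalizable and has a weak explanation $(W,\pi)$ in which each vector $\sigma_i$ has at most $d$ zeros. Then $\mathcal D$ has a rationalization with $\operatorname{rank}A\le\operatorname{rank}W+d$.*

*Proof.* Let $(\hat A,B)$ rationalize $\mathcal D$, and put $\hat\pi_k=\max_i(\hat Ay_k)_i$. We may assume $d<n$. Each space $Y_i=\operatorname{span}\{y_k:\sigma_i(k)=0\}$ has dimension at most $d$. Hence a $d$-dimensional subspace $U$ in general position satisfies $U+Y_i^\perp=\mathbb R^n$ for all $i$. Choose a matrix $C$ with rows $C_i\in U$ such that $C_i-\hat A_i\in Y_i^\perp$.

For $A=MW+C$ we have
$$M\pi_k+\hat\pi_k-(Ay_k)_i=M\sigma_i(k)+\hat\pi_k-(Cy_k)_i .$$
If $\sigma_i(k)=0$, this equals $\hat\pi_k-(\hat Ay_k)_i$, which is zero for $k\in T_i$ and positive otherwise. If $\sigma_i(k)>0$, then $k\notin T_i$ and the expression is positive for large $M$. So $(A,B)$ rationalizes $\mathcal D$ for large $M$. ∎

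### 4.2 A Tverberg-Type Lemma

The next lemma produces $r+1$ disjoint sets of vectors that can substitute for one another. The vectors that they do not all span are sparse in every subspace.

**Lemma 3.** *Let $r\ge1$ and let $(z_k)_{k\in I}$ be a finite family in $\mathbb R^m$. There are disjoint, possibly empty, sets $R_0,\dots,R_r\subseteq I$ and positive weights $\alpha_k$ with the following properties, where $L_a=\operatorname{span}\{z_k:k\in R_a\}$ and $V=\bigcap_aL_a$.*

1. *The vector $\sum_{k\in R_a}\alpha_kz_k$ is the same for all $a$.*
2. *For each subspace $U$, at most $(3r+1)\dim U$ indices $k$ have $z_k\in U\setminus V$.*

*Proof.* Let $\omega_0,\dots,\omega_r$ span $\mathbb R^r$ and sum to zero. Then $\sum_av_a\otimes\omega_a=0$ exactly when $v_0=\dots=v_r$. Property 1 thus says that the tensors $z_k\otimes\omega_a$, for $k\in R_a$ and $0\le a\le r$, sum to zero with positive weights.

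Start with all $R_a$ empty, and at each stage put $\Lambda=\sum_aL_a\otimes\omega_a$. A *move* is a nonempty set $C$ of unassigned indices, with labels $a(k)$, such that

- $z_k\notin L_{a(k)}$ for each $k\in C$, and
- some combination of the tensors $z_k\otimes\omega_{a(k)}$, $k\in C$, with all coefficients positive lies in $\Lambda$.

While a move exists, choose one that is minimal under inclusion and add each $k\in C$ to $R_{a(k)}$. If $|C|\ge2$, *mark* one member of $C$.

A move gives a linear relation among the old and new tensors whose new coefficients are positive. Adding a large multiple of the previous relation makes the old coefficients positive too. So property 1 is maintained.

In a minimal move, every proper subset of the tensors is linearly independent modulo $\Lambda$. Otherwise we could subtract a multiple of a dependence from the positive combination and obtain a smaller move. This has two consequences.

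First, each marked tensor lies outside the span of the tensors of all earlier moves, so the marked tensors are independent. Second, the unmarked vectors $z_k$ in each $R_a$ are independent. Indeed, those added in one move are independent modulo the current $L_a$. For $|C|=1$ this is part of the definition of a move. For $|C|\ge2$, a dependence modulo $L_a$ would give a dependence of their tensors modulo $\Lambda$.

Fix $U$ of dimension $d$. Among the indices with $z_k\in U$, at most $(r+1)d$ are assigned and unmarked. At most $rd$ are marked, since their tensors lie in $U\otimes\mathbb R^r$.

Finally, consider an index $k$ that is unassigned at the end and has $z_k\in U\setminus V$. There is at least one $a$ with $z_k\notin L_a$. The tensors $z_k\otimes\omega_a$ for these $a$ sum to zero modulo $\Lambda$, because the omitted ones lie in $\Lambda$. So their images modulo $\Lambda$ have the origin in their convex hull. All these images lie in the image of $U\otimes\mathbb R^r$, which has dimension at most $rd$. If there were $rd+1$ such indices, the colorful Carathéodory theorem would give a convex combination in $\Lambda$ using one tensor per index. Its positive terms would form a move. Hence there are at most $rd$ such indices, and property 2 follows. ∎

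### 4.3 Growing Disjoint Petals

Assume the hypotheses of Theorem 2. For each observation $k$, fix a column $j(k)\in\operatorname{Supp}(y_k)$. Define $g_k\in\mathbb R^m$ by letting $g_k(l)$ be the probability of column $j(k)$ in $y_l$. This vector is nonnegative, has at most $c$ nonzero entries, and has $g_k(k)>0$. Lowering $W_{i,j(k)}$ by one adds $g_k$ to $\sigma_i$.

A *bouquet of level $t$* is a set $I\subseteq[m]$ together with pairwise disjoint *petals* $(P_k)_{k\in I}$ satisfying
$$k\in P_k\subseteq\operatorname{Supp}(g_k),\qquad |P_k|=t .$$
We write $g_k=h_k+z_k$, where $h_k$ is the restriction of $g_k$ to $P_k$, and we call $z_k$ the *core*. Cores may overlap each other, and other petals, arbitrarily.

**Lemma 4.** *For each bouquet $I$ of level $t$ there are a set $J\subseteq I$ and a weak explanation of rank at most $2(r+1)^2$ such that:*

1. *each $\sigma_i$ has at most $r$ zeros in $J$;*
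2. *$I\setminus J$ can be partitioned into at most $3r+3$ bouquets of level $t+1$.*

*If $t=c$, one can take $J=I$ and rank at most $2r+1$.*

*Proof.* Apply Lemma 3 to the cores. Let $s$ be the common weighted sum, and let $J=\{k\in I:z_k\in V\}$. Since $V\subseteq L_a$, there is a linear map $\varphi_a:V\to\mathbb R^I$, with values supported on $R_a$, such that $\sum_k\varphi_a(v)_kz_k=v$.

Fix a row $i$, and call $k\in I$ *blocked* if $P_k$ meets $T_i$. The petals are disjoint and $|T_i|\le r$, so at most $r$ indices are blocked. We can therefore choose $a=a(i)$ such that $R_a$ has no blocked index. Put
$$p_i(x)=\prod_{k\text{ blocked}}(x-k)^2,\qquad v_i=\sum_{k\in J}p_i(k)z_k\in V,$$
and define $b_i\in\mathbb R^I$ by
$$b_i(k)=p_i(k)\mathbf 1[k\in J]+M\alpha_k\mathbf 1[k\in R_a]-\varphi_a(v_i)_k .$$
Choose a single $M$ so large that the last two terms have nonnegative sum for all $i$ and $k$. Then $b_i$ is nonnegative, vanishes on blocked indices, and is positive on unblocked indices of $J$. Moreover,
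$$\sum_kb_i(k)z_k=v_i+Ms-v_i=Ms,$$
which does not depend on $i$.

Let row $i$ of $W$ be $-\sum_kb_i(k)e_{j(k)}$, and let $\pi=-Ms$. Then
$$\sigma_i=\sum_kb_i(k)g_k-Ms=\sum_kb_i(k)h_k .$$
This vector is nonnegative, vanishes on $T_i$, and is positive at every unblocked $k\in J$. So $(W,\pi)$ is a weak explanation with property 1.

Among rows with the same $a(i)$, the vector $b_i$ is a fixed affine function of the $2r+1$ coefficients of $p_i$. Hence $\operatorname{rank}W\le(r+1)(2r+2)$. If $t=c$, all cores are zero, so $J=I$ and all $R_a$ can be taken empty. Then $b_i$ is a fixed linear function of $p_i$, and $\operatorname{rank}W\le2r+1$.

For property 2, take any $I'\subseteq I\setminus J$ and let $H$ be the union of the supports of its cores. Lemma 3 with $U=\mathbb R^H$ gives $|I'|\le(3r+1)|H|$. By Hall's theorem we can choose $\nu(k)\in\operatorname{Supp}(z_k)$ for each $k\in I\setminus J$ so that no value is chosen more than $3r+1$ times. Enlarge each petal to $P_k\cup\{\nu(k)\}$.

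Join two indices if their enlarged petals meet. Among any $N$ indices, at most $3rN/2$ pairs have $\nu(k)=\nu(l)$. At most $N$ ordered pairs have $\nu(k)\in P_l$, because the old petals are disjoint. Every subgraph therefore has average degree at most $3r+2$, so the graph can be colored with $3r+3$ colors. Each color class is a bouquet of level $t+1$. ∎

*Proof of Theorem 2.* The set $[m]$ with petals $P_k=\{k\}$ is a bouquet of level 1. Apply Lemma 4 to it, and then to every bouquet produced. With $b=3r+3$, there are at most $b^{t-1}$ bouquets of level $t$. The process ends by level $c$, and the sets $J$ partition $[m]$.

Add all the weak explanations obtained. In the sum, each $\sigma_i$ has at most $r$ zeros per bouquet. In the bound of Lemma 2, a bouquet of level $c$ thus contributes at most $3r+1$. Any other bouquet contributes at most $2(r+1)^2+r=(2r+1)(r+2)$. We obtain
$$\operatorname{rank}A\le(3r+1)b^{c-1}+(2r+1)(r+2)\frac{b^{c-1}-1}{3r+2}\le(4r+3)b^{c-1}.\qquad∎$$

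## 5 A Matching Lower Bound on Player Rank

The recursion above has $c$ levels and loses a factor of order $r$ at each. We now show that these losses are necessary, using a forest of depth $c$ with branching of order $r$. For $r\ge5$ and $c\ge4$, put
$$p=\Big\lfloor\frac{r-2}{3}\Big\rfloor,\qquad q=\Big\lfloor\frac{r-1}{2}\Big\rfloor,\qquad N(r,c)=p^2q^{c-2}.$$

**Theorem 3.** *Let $r\ge5$, $c\ge4$ and $N=N(r,c)$. There is a rationalizable data set with at most $30N$ rows and $9N$ columns, with $\kappa_r\le r$ and $\kappa_c\le c$, whose rationalizations all have $\operatorname{rank}A\ge N$. The same holds for every data set with the same supports and sufficiently close probabilities.*

We will force $N$ points to be close to the unit vectors. Requiring $N-1$ coordinates to vanish directly would take a pattern of size $N-1$. Instead, the patterns constrain the thresholds so that two equalities make a whole subtree of coordinates nearly vanish. A cycle of auxiliary variables gives all subtrees a common scale.

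*Proof.* **The system.** Take a forest with $c$ levels and $p$ roots at level 1. Nodes at levels $1,\dots,c-2$ have $q$ children, and nodes at level $c-1$ have $p$ children. There are $N$ leaves. Since $q\ge2$, the number $S$ of internal nodes is less than $2N$.

There is a variable $w_j$ for each leaf $j$, and a variable $u_i$ for each residue $i$ modulo $4S$. Give the internal nodes $v$ distinct residues $i(v)$ divisible by 4. For any node $v$, let $\ell_v$ be the sum of the $w_j$ over the leaves of its subtree. Let $0<\eta\le1/10$, to be chosen later, and put $\lambda=1/(1+4\eta)$. Besides the variables, the forms are
$$E_i=u_i+\lambda u_{i+1}\quad\text{for each }i,\qquad F_v=\ell_v+u_{i(v)}\quad\text{for each internal }v .$$

Write $Q(v)=\{w_v\}$ if $v$ is a leaf, and $Q(v)=\{F_v,\,u_{i(v)+1}\}$ otherwise. There are four kinds of pattern.

- **(a)** For each $i$: the set $\{E_{i-1},u_{i+1}\}$.
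- **(b)** For each internal $v$: the form $E_{i(v)-1}$, together with $Q(v')$ for all children $v'$ of $v$.
- **(c)** For each leaf $j$, with parent $v$ and root $o$: the forms $u_{i(v)}$ and $F_o$, together with $Q(v')$ for all other children $v'$ of $v$ and for all roots $v'\ne o$.
- **(d)** The union of $Q(o)$ over all roots $o$.

Every form occurs in a pattern. Each pattern is independent, since each of its forms of type $E$ or $F$ contains a variable that appears in no other form of that pattern. There are $N+4S\le9N$ variables, $N+9S$ forms and $N+5S+1$ patterns. The data set therefore has $2N+14S+1\le30N$ rows.

**Chromatic numbers.** Number the roots, and the children of each node, starting from 1. Color $G_r$ as follows.

- Every $E_i$ gets color $0$.
- For an internal node $v$ numbered $s$, the two forms in $Q(v)$ get colors $2s-1$ and $2s$.
- For a leaf $j$ numbered $s$, the form $w_j$ gets color $2p+s$.
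- All remaining $u_i$ get color $3p+1$.

No pattern repeats a color, and at most $\max\{2q+1,\,3p+2\}\le r$ colors are used.

In $G_c$, color $F_v$ by the level of $v$, and give each $w_j$ color $c$. Next color the $E_i$ greedily, and then the $u_i$. Each has at most three previously colored neighbors, so $c\ge4$ colors suffice.

**Feasibility.** Use threshold $0$ for the variables and $1$ for each $E_i$. For $F_v$, use $1+2\eta$ if $v$ is a root and $1+\eta$ otherwise. The *default* values are $u_i=4$ and $w_j=\eta/(4N)$. At a nonnegative point, any form containing a $u_i$ at its default value exceeds its threshold.

For pattern (a), set
$$(u_{i-1},u_i,u_{i+1})=(\lambda\eta,\ 1+3\eta,\ 0)$$
and set all $w_j=4$. Then $E_{i-1}=1$, $E_i>1$, and every $F_v\ge4$.

In patterns (b)–(d), realize each listed set $Q(v')$ as follows. If $v'$ is a leaf, set $w_{v'}=0$. Otherwise leave its leaves at their defaults, and set $u_{i(v')+1}=0$ and $u_{i(v')}=\theta_{F_{v'}}-\ell_{v'}$. Then $F_{v'}$ equals its threshold, and $E_{i(v')}>1$ because $\ell_{v'}\le\eta/4$. This completes (d).

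For (b), also set $u_{i(v)-1}=\lambda\eta$ and $u_{i(v)}=1+3\eta$. Then $E_{i(v)-1}=1$ and $F_v\ge1+3\eta$.

For (c), also set $w_j=1+3\eta/2$, $u_{i(v)}=0$ and $u_{i(o)}=1+2\eta-\ell_o>0$. Then $F_o$ equals its threshold. The form $F_v=1+3\eta/2$ exceeds its threshold, since $v$ is not a root.

In (b)–(d), every $u_i$ with $i\equiv2\pmod4$ keeps its default value, so assignments for different nodes do not interfere. All forms of type $E$ or $F$ not checked above contain a default $u_i$. The system is feasible.

**Perturbations.** Replace each form $f$ of type $E$ or $F$ by a nearby form $\tilde f$ with the same support. Because the patterns are independent, their equalities can be restored by small changes of the points, which preserve the strict inequalities. By Lemma 1, all sufficiently close data sets with the same supports are rationalizable. After rescaling the $\tilde f$, we may also assume that $f\le\tilde f\le(1+\eta)f$ coefficientwise.

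**The rank bound.** Let $(A,B)$ rationalize such a data set, and apply Lemma 1 to the perturbed system. We obtain nonnegative points and new thresholds $\theta_f$. A variable vanishes at $\xi^T$ exactly when it belongs to $T$. In terms of the unperturbed forms,
$$\theta_f\le(1+\eta)f(\xi^T)\ \text{ for all }T,\qquad f(\xi^T)\le\theta_f\ \text{ when } f\in T. \tag{2}$$
The constants in $O(\eta)$ below depend only on the forest.

At the point of pattern (a), inequality (2) gives
$$\theta_{E_i}\le(1+\eta)u_i,\qquad 0<\lambda u_i\le\theta_{E_{i-1}} .$$
So all $\theta_{E_i}$ are positive, and $\theta_{E_{i-1}}\ge\lambda\theta_{E_i}/(1+\eta)$. Scale $A$ so that the largest of them is $1$. Going around the cycle shows that $1-O(\eta)\le\theta_{E_i}\le1$ for every $i$.

Suppose a pattern contains $Q(v)$ for an internal node $v$. At its point $u_{i(v)+1}=0$, so $u_{i(v)}=E_{i(v)}\ge1-O(\eta)$. Hence at that point
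$$0\le\ell_v\le\theta_{F_v}-1+O(\eta). \tag{3}$$
Every $Q(v)$ occurs in a pattern of kind (b) or (d), so $\theta_{F_v}\ge1-O(\eta)$.

We next show that $\theta_{F_v}\le1+O(\eta)$, working upward from the leaves. Consider the point of pattern (b) for $v$. There $u_{i(v)}\le\theta_{E_{i(v)-1}}/\lambda\le1+4\eta$. Each child $v'$ has $\ell_{v'}=O(\eta)$: a leaf has value zero, and an internal child satisfies (3) and the induction hypothesis. So $F_v\le1+O(\eta)$ at this point, and (2) completes the induction. Thus $\theta_{F_v}=1+O(\eta)$, and $\ell_v=O(\eta)$ at the point of every pattern containing $Q(v)$.

Now consider pattern (c) for the leaf $j$. At its point, $w_j=F_v\ge1-O(\eta)$. Its root has $\ell_o\le\theta_{F_o}\le1+O(\eta)$, and every other root has leaf sum $O(\eta)$. By nonnegativity, the vector of leaf coordinates is $e_j+O(\eta)$. At the point of pattern (d), this vector is $O(\eta)$.

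Subtract the point of (d) from each of the $N$ points of kind (c). The differences lie in the row space of $A$. Their leaf coordinates form a matrix that is entrywise within $O(\eta)$ of the $N\times N$ identity. For $\eta$ small enough in terms of the forest alone, this matrix is nonsingular. Therefore $\operatorname{rank}A\ge N$. ∎

We can now combine the two bounds.

*Proof of Theorem 1.* Observations that share a pure strategy form a clique in $G_r$ or $G_c$. So Theorem 2 applies with $r=K$ and $c=\kappa$. As $5\le\kappa\le K$, it gives
$$\rho(\kappa,K)\le4.6K\,(3.6K)^{\kappa-1}\le(4K)^\kappa .$$

For the lower bound, take the data set of Theorem 3 with $(r,c)=(K,\kappa)$. Take also the data set with $(r,c)=(\kappa,K)$, and exchange its players. Their direct sum has $\kappa_r\le K$ and $\kappa_c\le\kappa$. Each of its rationalizations satisfies
$$\operatorname{rank}A\ge N(K,\kappa),\qquad\operatorname{rank}B\ge N(\kappa,K).$$
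For $r\ge5$ we have $p\ge r/7$ and $q\ge r/3$. Since $(3/7)^2\ge0.7^5\ge0.7^\kappa$, it follows that $N(r,\kappa)\ge(0.7r/3)^\kappa$. In particular, $N(K,\kappa)\ge(K/5)^\kappa$. Finally, the inequality $2^{x-1}\ge0.9x$ at $x=K/\kappa$ gives
$$N(\kappa,K)\ge2^{K-\kappa}N(\kappa,\kappa)\ge\Big(\frac{0.9K}{\kappa}\Big)^\kappa\Big(\frac{0.7\kappa}{3}\Big)^\kappa\ge(K/5)^\kappa.\qquad∎$$

When $K=\kappa$, the number of strategies in the example is only a constant times the rank it forces. This gives a sharp threshold.

**Corollary 1.**

1. *For infinitely many $n$ there is a rationalizable data set on $n\times n$ games, with both chromatic numbers at most $(1+o(1))\log n/\log\log n$, whose rationalizations all have player rank at least $n/39$.*
2. *For fixed $0<\varepsilon<1$ and large $n$, every rationalizable data set on $n\times n$ games with both chromatic numbers at most $(1-\varepsilon)\log n/\log\log n$ has a rationalization of player rank at most $n^{1-\varepsilon}$.*

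*Proof.* For part 1, take the direct sum above with $K=\kappa$ and pad it to $n=39N(\kappa,\kappa)$ strategies per player. The bound on $\kappa$ follows from $n\ge(\kappa/5)^\kappa$. For part 2, put $\kappa=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. For large $n$, Theorem 1 gives player rank at most $(4\kappa)^\kappa\le(\log n)^\kappa\le n^{1-\varepsilon}$. ∎

## 6 Discussion and Future Work

**Perturbing the observations.** It is observed in [5] that a small perturbation makes fewer than $n$ observations generic. The data sets in Corollary 1 do have fewer than $n$ observations. By Theorem 3, however, sufficiently small perturbations that keep their supports leave the required rank linear in $n$. Making them generic requires new strategies in the supports, and so changes which strategies must be best responses. The radius of perturbation that we allow depends on the data set. We have not studied noise of a fixed size.

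**Sharper bounds.** The two sides of Theorem 1 differ by a constant in the base. It is open whether $\rho(\kappa,\kappa)^{1/\kappa}/\kappa$ converges. For $\kappa\in\{2,3,4\}$, Proposition 1 and Theorem 2 place $\rho(\kappa,K)$ between $\Omega(K)$ and $O(K^\kappa)$, and we have not determined the exponent.

**Rank and computation.** Our lower bounds exclude explanations of low player rank. They do not exclude games that are tractable for other reasons. Theorem 2 is an existence result, and we make no claim about the time needed to find the moves in Lemma 3. It would be useful to have a direct procedure that computes such an explanation from the data.
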